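# A Short Proof of the Minimax Guarantee for Convolution-Smoothed Quantile ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution smoothing makes the quantile loss differentiable at the price of a small bias. Luo, Wu and Wu (2026) showed that sparse ReLU networks trained with this loss attain the minimax rate over Besov spaces up to a factor $\log^3 n$. We give an elementary proof of their theorem. Its probabilistic part is one exponential moment and one union bound, which control the population and empirical errors together. The only external result is the classical Jackson inequality for piecewise polynomials. Under the same hypotheses, the argument lowers the logarithmic factor to $\log n\,(\log\log n)^2$ and the failure probability from $e^{-\delta}\log n$ to $e^{-\delta}$.

## 1 Introduction

Quantile regression describes how covariates affect each part of a response distribution, and it needs no moment assumption on the noise. Fix $\tau\in(0,1)$ and observe independent copies $(\mathbf x_i,y_i)$, $1\le i\le n$, of $(X,Y)\in\mathbb R^d\times\mathbb R$. The target is

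$$f_\tau^*(\mathbf x)=\inf\{y:\mathrm P(Y\le y\mid X=\mathbf x)\ge\tau\},$$

which is usually estimated by minimizing the loss $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$. The ConquerNet estimator of Luo, Wu and Wu (2026) minimizes a smoothed version of this loss over sparse ReLU networks. Their main result, Theorem 3.1, bounds its squared error by a multiple of $n^{-2s/(2s+d)}\log^3 n$ when $f_\tau^*$ has Besov smoothness $s$.

Their proof localizes the empirical process around the best uniform approximation of $f_\tau^*$. It uses a Talagrand-type concentration inequality twice, the contraction principle, Dudley's entropy bound, an estimate of a critical Rademacher radius, and a recursion through about $\log n$ nested balls. It also imports the approximation and entropy bounds of Suzuki (2019).

We show that localization can be dropped altogether. Subtracting a small multiple of the squared error from the loss leaves a quantity whose mean still controls its second moment, up to bias terms. Markov's inequality on a finite net then bounds both errors at once.

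### 1.1 Related work

For smoothed quantile regression, the loss and its $O(h^2)$ bias were studied by Fernandes, Guerre and Horta (2021) and He et al. (2023). Our Lemma A.1 combines that bias calculation with the identity of Knight (1998). Its two-sided quadratic bound is familiar for the unsmoothed loss; see, for example, Yu et al. (2025).

For quantile networks, the closest work is Luo, Wu and Wu (2026). Their argument follows Padilla, Tansey and Chen (2022) and rests on the local Rademacher theory of Bartlett, Bousquet and Mendelson (2005). Obtaining fast rates from exponential moments and a net is a known alternative (Mehta and Williamson, 2014; van Erven et al., 2015; Mehta, 2017). Ma and Liu (2021) use Bernstein's inequality and uniform covers for sparse networks with Lipschitz losses. We adapt this approach by choosing one exponent that accounts for both error norms, the approximating network and the smoothing bias.

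Our network construction also assembles known ideas:

- Thresholding a multiscale expansion is classical (DeVore, 1998). Siegel (2023) and Yang (2025) use piecewise polynomial expansions for ReLU approximation in Besov spaces.
- Fixed-depth $L^2$ approximation by means of cutoff functions appears in Petersen and Voigtlaender (2018).
- Squaring by sawtooth functions is due to Yarotsky (2017). Wide sawtooth functions, and the use of one multiplier for all cubes, appear in Lu et al. (2021).
- Large weights can be traded for network size; see, for example, Nagler (2026).

The entropy count is the usual one (Suzuki, 2019; Schmidt-Hieber, 2020).

### 1.2 Contributions

(i) On the statistical side, Lemma A.1 and the short calculation in Section A.3 replace the five lemmas and the recursion of the original proof. No symmetrization, chaining, peeling or concentration inequality for suprema is used. A reader who takes the network entropy and approximation bounds for granted, as the original proof does, needs nothing further.

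(ii) On the approximation side, the new argument needs an approximant only in $L^2$. We construct one directly, with bounded depth and weights in $[-1,1]$. This covers the depth prescribed in the theorem and the endpoint $s=d/p$, both of which lie outside the uniform approximation result cited in the original proof (Remarks 3.1 and 3.2).

Section 2 fixes notation, Section 3 states the results, and Section 4 comments on their scope. The proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal X=[-H,H]^d$ and $\sigma(u)=\max\{u,0\}$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal X$. The class $\mathcal I(L,W,S,B)$ consists of the real-valued functions

$$\mathbf x\mapsto\big(A^{(L)}\sigma(\cdot)+b^{(L)}\big)\circ\cdots\circ\big(A^{(1)}\mathbf x+b^{(1)}\big)$$

with hidden layers of width $W$ and at most $S$ nonzero parameters, each of modulus at most $B$. For a constant $F>0$, put

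$$\tilde{\mathcal I}=\{f\in\mathcal I(L,W,S,B):\|f\|_\infty\le F\}.$$

Let $K$ be a probability density with mean zero and finite variance $\sigma_K^2$. For a bandwidth $h>0$, define

$$\ell_h(u)=\int\rho_\tau(u+hz)K(z)\,\mathrm dz,\qquad \hat R(f)=\frac1n\sum_{i=1}^n\ell_h\big(y_i-f(\mathbf x_i)\big).$$

The ConquerNet estimator $\hat f_h$ is any minimizer of $\hat R$ over $\tilde{\mathcal I}$. Like $\rho_\tau$, the loss $\ell_h$ is 1-Lipschitz.

**Definition 2.1 (Besov space).** Let $0<p,q\le\infty$, $s>0$ and $r=\lfloor s\rfloor+1$. Let $w_{r,p}(f,t)$ be the supremum over $\|u\|_2\le t$ of the $L^p$ norm of $\sum_{j=0}^r\binom rj(-1)^{r-j}f(\mathbf x+ju)$ on the set where $\mathbf x,\mathbf x+ru\in\mathcal X$. A function $f\in L^p(\mathcal X)$ belongs to $B^s_{p,q}(\mathcal X)$ if $t^{-s}w_{r,p}(f,t)$ belongs to $L^q((0,\infty),\mathrm dt/t)$.

Since $w_{r,p}(f,\cdot)$ is nondecreasing, restricting the last norm to $[t,2t]$ shows that $w_{r,p}(f,t)=O(t^s)$, whatever $q$ is.

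We use the following Jackson inequality (DeVore and Popov, 1988, Section 4). Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. For $0<p<\infty$, $f\in L^p([0,1]^d)$ and $j\ge0$, there is a function $f_j$, equal on each $Q\in\mathcal D_j$ to a polynomial of degree less than $r$ in each variable, such that

$$\|f-f_j\|_p\le C_{d,r,p}\,w_{r,p}(f,2^{-j}).\tag{1}$$

Here $\|\cdot\|_p$ refers to Lebesgue measure. Estimation errors are measured by

$$\|f\|_{\ell_2}^2=\mathbb E f(X)^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(\mathbf x_i)^2.$$

We write $\mathcal N(\eta,\mathcal F)$ for the least size of an $\eta$-net of $\mathcal F$ in $\|\cdot\|_\infty$, with centers in $\mathcal F$. Constants, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed quantities in the hypotheses, among them the Besov norm of $f_\tau^*$. They never depend on $n$, $h$ or $\delta$.

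## 3 Theory

We first state the minimax guarantee, and then the general bound from which it follows.

### 3.1 Minimax rate

The assumptions are those of Luo, Wu and Wu (2026). Write $G_{\mathbf x}(u)=\mathrm P(Y\le f_\tau^*(\mathbf x)+u\mid X=\mathbf x)$.

**Assumption 1.** The pairs $(\mathbf x_i,y_i)$ are independent copies of $(X,Y)$.

**Assumption 2.** There are $\kappa,\underline p,l_0>0$ such that, for $\mathrm P_X$-almost every $\mathbf x$, the conditional density $G_{\mathbf x}'$ exists, is continuously differentiable, and

$$|G_{\mathbf x}(u)-G_{\mathbf x}(0)|\ge\underline p\,|u|,\qquad |G_{\mathbf x}''(u)-G_{\mathbf x}''(0)|\le l_0|u|\qquad(|u|\le\kappa).\tag{2}$$

**Assumption 3.** The covariate $X$ takes values in $\mathcal X$ and has a density bounded by $c_2$.

**Assumption 4.** We have $f_\tau^*\in B^s_{p,q}(\mathcal X)$ and $\|f_\tau^*\|_\infty\le F$, where $0<p,q\le\infty$ and $s\ge d/p$. The integer $m$ satisfies $0<s<\min\{m,m-1+1/p\}$.

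**Theorem 3.1.** *Under Assumptions 1–4, let $N\asymp n^{d/(2s+d)}$, $h^2\lesssim n^{-s/(2s+d)}$, $\epsilon\asymp N^{-s/d}+1/\log N$ and $v=sp/d-1$. For positive constants $c_{d,m}$ and $W_0$, take*

$$
\begin{gathered}
L=3+2\Big\lceil\log_2\frac{3^{\max\{d,m\}}}{\epsilon\,c_{d,m}}+5\Big\rceil\big\lceil\log_2\max\{d,m\}\big\rceil,\\
W=W_0N,\qquad S=(L-1)W_0^2N+N,\qquad 1\le B=O(N^{1/v+1/d}).
\end{gathered}\tag{3}
$$

*There is a constant $C$ such that, for all $n\ge2$ and $\delta>0$, with probability at least $1-e^{-\delta}$,*

$$\|\hat f_h-f_\tau^*\|_{\ell_2}^2+\|\hat f_h-f_\tau^*\|_n^2\le C\Big(L^2(\log n)\,n^{-\frac{2s}{2s+d}}+\frac\delta n\Big).\tag{4}$$

*In particular, after enlarging $C$,*

$$\mathrm P\Big(\max\big\{\|\hat f_h-f_\tau^*\|_{\ell_2}^2,\|\hat f_h-f_\tau^*\|_n^2\big\}\le C(\log n)^3\max\big\{\delta n^{-1},n^{-\frac{2s}{2s+d}}\big\}\Big)\ge1-e^{-\delta}\log n.\tag{5}$$

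Inequality (5) is Theorem 3.1 of Luo, Wu and Wu (2026).

**Remark 3.1.** The original statement leaves the lower bound on $B$ implicit. One is needed, since $B=0$ allows only the zero function. We need $B\ge1$ only for large $n$, so every choice $B\asymp N^{1/v+1/d}$ is covered. At $s=d/p$ the exponent $1/v$ is undefined, and any fixed finite exponent may take its place. The proof uses only $1\le B\le n^{O(1)}$.

**Remark 3.2.** The stated $\epsilon$ gives $L\asymp\log\log n$. Proposition 1 of Suzuki (2019), in its uniform-norm form, requires $s>d/p$ and takes $\epsilon=N^{-s/d}/\log N$, which gives $L\asymp\log n$. Our proof uses only $L\to\infty$ and $L\lesssim\log n$, so (4) and (5) hold for both choices of $\epsilon$.

### 3.2 General upper bound

The statistical argument applies to any bounded class and needs no smoothness of $f_\tau^*$.

**Theorem 3.2.** *Under Assumptions 1–2, let $\mathcal F$ be a class of measurable functions, and suppose that $f_\tau^*$ and all members of $\mathcal F$ are bounded in modulus by $F$. Let $\hat f_h$ minimize $\hat R$ over $\mathcal F$. For any fixed $g\in\mathcal F$ and $h,\eta,\delta>0$, with probability at least $1-e^{-\delta}$,*

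$$\|\hat f_h-f_\tau^*\|_{\ell_2}^2+\|\hat f_h-f_\tau^*\|_n^2\le C\Big(\|g-f_\tau^*\|_{\ell_2}^2+h^4+\eta+\frac{\log\mathcal N(\eta,\mathcal F)+\delta}{n}\Big),$$

*where $C$ depends only on $F,\kappa,\underline p,l_0$ and $\sigma_K$.*

The term $h^4$ explains the bandwidth condition in Theorem 3.1: the squared smoothing bias should not exceed the minimax rate.

## 4 Discussion

Two extensions require no new argument. If $\hat f_h$ minimizes $\hat R$ only up to an error $\xi$, the last step of Section A.3 adds a constant multiple of $\xi$ to the bound. Also, Lemma A.3 uses $s\ge d/p$ only through the weaker condition $s>d(1/p-1/2)_+$. Hence (4) holds for bounded targets in that larger range, provided $m\ge2$.

The use of a uniform net is where the polynomial bound on the weights enters, and it costs the factor $L^2\log n$. We do not claim that this factor is optimal.

## A Proofs

### A.1 Auxiliary lemmas

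The first lemma is all that Theorem 3.2 requires. The other two are deterministic facts about networks.

**Lemma A.1.** *Under Assumption 2 there are $a,b>0$, depending only on $F,\kappa,\underline p,l_0,\sigma_K$, such that for $\mathrm P_X$-almost every $\mathbf x$, all $h>0$ and all $|t|\le2F$,*

$$3at^2-bh^4\le\mathbb E\big[\ell_h(Y-f_\tau^*(\mathbf x)-t)-\ell_h(Y-f_\tau^*(\mathbf x))\mid X=\mathbf x\big]\le b(t^2+h^4).$$

*Proof.* Write $G=G_{\mathbf x}$, so that $G(0)=\tau$, and put $G_h(u)=\int G(u-hz)K(z)\,\mathrm dz$. Since $\rho_\tau(y-t)-\rho_\tau(y)=\int_0^t(\mathbf 1\{y\le u\}-\tau)\,\mathrm du$, Fubini's theorem shows that the expectation in the statement equals

$$D(t)=\int_0^t\big(G_h(u)-\tau\big)\,\mathrm du.$$

Both $G(\kappa)-G(-\kappa)$ and $|G(\kappa)-2G(0)+G(-\kappa)|$ are at most $1$. By the mean value theorem, $G'\le1/(2\kappa)$ at some point of $[-\kappa,\kappa]$, and $|G''|\le\kappa^{-2}$ at some point of that interval. By (2), $G''$ and hence $G'$ are therefore bounded on $[-\kappa,\kappa]$ in terms of $\kappa$ and $l_0$ alone. It follows that

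$$|G(u+w)-G(u)-wG'(u)|\le Cw^2\qquad(|u|\le\kappa/2,\ w\in\mathbb R).$$

Indeed, this is Taylor's theorem when $|w|\le\kappa/2$, and otherwise the left side is at most $1+|w|G'(u)\lesssim w^2$.

Take $w=-hz$ and integrate against $K$, which has mean zero. This gives $|G_h(u)-G(u)|\le C\sigma_K^2h^2$ for $|u|\le\kappa/2$. Together with (2) and the bound on $G'$, it yields

$$c|u|-Ch^2\le\operatorname{sgn}(u)\big(G_h(u)-\tau\big)\le C(|u|+h^2)\tag{6}$$

for $|u|\le\kappa/2$, with $c=\underline p$. Since $G_h$ is nondecreasing with values in $[0,1]$, (6) extends to $|u|\le2F$ with $c=\underline p\min\{1,\kappa/(4F)\}$ and a larger $C$. Integration gives

$$ct^2/2-Ch^2|t|\le D(t)\le Ct^2/2+Ch^2|t|,$$

and the lemma follows from $Ch^2|t|\le ct^2/4+C^2h^4/c$. ∎

**Lemma A.2.** *If $n\ge2$, $S\ge1$ and $1\le W,B\le n^{O(1)}$, then $\log\mathcal N(1/n,\tilde{\mathcal I})\lesssim SL\log n$.*

*Proof.* Put $\Gamma=(W+d+1)B$ and $H_1=\max\{H,1\}$. On $\mathcal X$, the outputs of layer $l$ are bounded by $H_1\Gamma^l$. If the parameters of two networks differ entrywise by at most $\zeta$, the largest difference $\omega_l$ between their outputs at layer $l$ satisfies

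$$\omega_l\le\Gamma\omega_{l-1}+\zeta H_1\Gamma^l,\qquad\omega_0=0.$$

Hence $\omega_L\le\zeta LH_1\Gamma^L$. Choose $\zeta=1/(nLH_1\Gamma^L)$, and group the networks in $\tilde{\mathcal I}$ by the integer vector $\lfloor\vartheta/\zeta\rfloor$, where $\vartheta$ is the parameter vector. Taking one member of each nonempty group gives a $1/n$-net. The integer vector has at most $L\Gamma^2$ entries, at most $S$ of them nonzero, each of modulus at most $B/\zeta+1$. So there are at most $\{L\Gamma^2(2B/\zeta+3)\}^S$ groups. ∎

**Lemma A.3.** *Under Assumptions 3–4 there is a constant $A_0$ with the following property. If $M=2^{Jd}$ for an integer $J\ge1$, and*

$$L\ge A_0,\qquad W\ge A_0M,\qquad S\ge A_0M+2L,\qquad B\ge1,$$

*then some $g\in\tilde{\mathcal I}$ satisfies $\|g-f_\tau^*\|_{\ell_2}\le A_0M^{-s/d}$.*

*Proof.* Constants in this proof do not depend on $M$. Call a network *small* if it has $O(1)$ inputs, outputs and layers, $O(M)$ nodes and nonzero parameters, and parameters of modulus at most $M^{O(1)}$. A bounded number of small networks can be composed or run in parallel to give a small network. To do so, use $u=\sigma(u)-\sigma(-u)$ to join them and to equalize depths.

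An affine change of variables is small, so we may assume $\mathcal X=[0,1]^d$. By Assumption 3, it suffices to bound the error in $\|\cdot\|_2$. By Hölder's inequality we may replace $p$ by $\min\{p,2\}$. After this replacement, $\beta:=s+d/2-d/p>0$.

*Step 1: thresholding.* Take $f_j$ from (1) with $f=f_\tau^*$, set $f_{-1}=0$, and write

$$f_j-f_{j-1}=\sum_{Q\in\mathcal D_j}P_Q\mathbf 1_Q,\qquad e_Q=\|P_Q\mathbf 1_Q\|_2,$$

with polynomials $P_Q$. We have $\|f_j-f_{j-1}\|_p\lesssim2^{-js}$. Equivalence of quasi-norms on a finite-dimensional space gives, after scaling, $e_Q\lesssim2^{jd(1/p-1/2)}\|P_Q\mathbf 1_Q\|_p$. Therefore

$$\sum_{Q\in\mathcal D_j}e_Q^p\lesssim2^{-j\beta p}.\tag{7}$$

Since $p\le2$, this implies $\|f_j-f_{j-1}\|_2\lesssim2^{-j\beta}$. Thus $f_j$ converges in $L^2$, necessarily to its $L^p$ limit $f_\tau^*$.

Put $\theta=2^{-J(s+d/2)}$, and let $\Lambda$ consist of all cubes of level $j\le J$ and all cubes with $e_Q>\theta$. Inequality (7) reads

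$$\sum_{Q\in\mathcal D_j}(e_Q/\theta)^p\lesssim M\,2^{-(j-J)\beta p}.$$

For $j>J$, the left side bounds both the number of cubes in $\mathcal D_j\cap\Lambda$ and the sum of $(e_Q/\theta)^2$ over $\mathcal D_j\setminus\Lambda$. Hence $|\Lambda|\lesssim M$, every cube of $\Lambda$ has level $O(J)$, and

$$\Big\|f_\tau^*-\sum_{Q\in\Lambda}P_Q\mathbf 1_Q\Big\|_2\lesssim\theta\sqrt M\sum_{j>J}2^{-(j-J)\beta p/2}\lesssim M^{-s/d}.$$

Write $P_Q(\mathbf x)=\sum_\alpha c_{Q,\alpha}\mathbf x^\alpha$, where $\alpha\in\{0,\dots,r-1\}^d$. For $Q\in\Lambda$ we have $e_Q\lesssim1$, and the side of $Q$ is at least $M^{-O(1)}$. Scaling $Q$ to the unit cube shows that $|c_{Q,\alpha}|\le M^{O(1)}$.

*Step 2: indicators.* For a cube $Q$ with sides $[u_i,u_i']$, set

$$\chi_Q(\mathbf x)=\sigma\Big(1-M^{k_1}\sum_{i=1}^d\big\{\sigma(u_i-x_i)+\sigma(x_i-u_i')\big\}\Big),\qquad c_\alpha(\mathbf x)=\sum_{Q\in\Lambda}c_{Q,\alpha}\chi_Q(\mathbf x).$$

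The function $\chi_Q$ takes values in $[0,1]$, equals $1$ on $Q$, and vanishes at distance greater than $M^{-k_1}$ from $Q$. So $\|\chi_Q-\mathbf 1_Q\|_2\lesssim M^{-k_1/2}$, and for a large enough constant $k_1$,

$$\Big\|f_\tau^*-\sum_\alpha c_\alpha(\mathbf x)\mathbf x^\alpha\Big\|_2\lesssim M^{-s/d}.\tag{8}$$

Each $\chi_Q$ uses $O(1)$ parameters, so $\mathbf x\mapsto(\mathbf x,(c_\alpha(\mathbf x))_\alpha)$ is a small network. Only a bounded number of multiplications remain.

*Step 3: products.* Let $\phi(z)=z(1-z)$. Let $\psi$ and $Z$ be the continuous piecewise linear functions on $[0,1]$ with nodes $i/M$ and values $\psi(i/M)=\phi(i/M)$ and $Z(i/M)=i\bmod2$. Both are small networks with one hidden layer. On $[i/M,(i+1)/M]$,

$$\phi(z)-\psi(z)=M^{-2}\phi(Mz-i)=M^{-2}\phi(Z(z)).$$

Iterating this identity $k_2$ times gives

$$0\le\phi-\sum_{l=0}^{k_2-1}M^{-2l}\,\psi\circ Z^{\circ l}\le M^{-2k_2}.$$

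Put $R=2(1+rd+\max_\alpha\|c_\alpha\|_\infty)\le M^{O(1)}$. The identities

$$u^2=R^2-4R^2\phi\Big(\frac{u+R}{2R}\Big),\qquad 4uw=(u+w)^2-(u-w)^2$$

show that, for a large enough constant $k_2$, a small network computes $uw$ on $[-R/2,R/2]^2$ with error at most $M^{-s/d}$.

Use this network to multiply $c_\alpha(\mathbf x)$ successively by the at most $rd$ coordinate factors of $\mathbf x^\alpha$. These factors lie in $[0,1]$, so the errors at most add, and all intermediate values stay in $[-R/2,R/2]$. Sum over $\alpha$ and clip the result to $[-F,F]$ by $u\mapsto\sigma(u+F)-\sigma(u-F)-F$. Clipping does not increase the distance to $f_\tau^*$. By (8), we obtain a small network $g$ with $\|g\|_\infty\le F$ and $\|g-f_\tau^*\|_2\lesssim M^{-s/d}$.

*Step 4: the architecture.* Suppose that $g$, including the initial change of variables, has $L_0$ layers and parameters bounded by $M^k$, where $L_0$ and $k$ are constant integers. Divide each $A^{(l)}$ by $M^k$ and each $b^{(l)}$ by $M^{kl}$. All parameters now lie in $[-1,1]$, and by homogeneity the output is $u=M^{-kL_0}g$.

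A nonnegative number can be multiplied by $M$ with two layers and $2M$ unit weights, by making $M$ copies and adding them. Apply this $kL_0$ times to each of $\sigma(u)$ and $\sigma(-u)$. Carry the two results to layer $L$, at a cost of two unit weights per layer, and subtract them. This represents $g$ with width $O(M)$ and at most $O(M)+2L$ nonzero parameters, all in $[-1,1]$. ∎

### A.2 Proof of Theorem 3.1

The left side of (4) is at most $8F^2$. By enlarging $C$, it therefore suffices to prove (4) and (5) for large $n$.

Assumption 4 forces $m\ge2$, because $m=1$ would give $s<1/p\le d/p$. Since $\epsilon\to0$ and $\log(1/\epsilon)\lesssim\log n$, (3) gives $L\to\infty$ and $L\lesssim\log n$. It also gives $N\le S\lesssim LN$.

Let $M=2^{Jd}$ be the largest number of this form with $A_0M\le\min\{W,N/2\}$. Then $M\asymp N$, and $2L\le N/2$ for large $n$. Lemma A.3 provides $g\in\tilde{\mathcal I}$ with $\|g-f_\tau^*\|_{\ell_2}^2\lesssim N^{-2s/d}$. Apply Theorem 3.2 with $\mathcal F=\tilde{\mathcal I}$ and $\eta=1/n$. By Lemma A.2, with probability at least $1-e^{-\delta}$,

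$$\|\hat f_h-f_\tau^*\|_{\ell_2}^2+\|\hat f_h-f_\tau^*\|_n^2\lesssim N^{-2s/d}+h^4+\frac{NL^2\log n+\delta}{n}.$$

Each of $N^{-2s/d}$, $h^4$ and $N/n$ is $O(n^{-2s/(2s+d)})$, which proves (4). Since $L\lesssim\log n$ and $\log n\ge1$, (5) follows. ∎

### A.3 Proof of Theorem 3.2

Take $a,b$ from Lemma A.1. For $f\in\mathcal F$, write $t_f=f-f_\tau^*$ and define

$$U_f(\mathbf x,y)=a\,t_f(\mathbf x)^2+\ell_h(y-g(\mathbf x))-\ell_h(y-f(\mathbf x)).$$

The lower bound of Lemma A.1 for $f$ and the upper bound for $g$ give

$$\mathbb EU_f\le-2a\|t_f\|_{\ell_2}^2+b\|t_g\|_{\ell_2}^2+2bh^4.$$

Since $\ell_h$ is 1-Lipschitz, $|U_f|\le A(|t_f|+|t_g|)\le4AF$, where $A=1+2aF$. With $\lambda=\min\{1/(4AF),\,a/(2A^2)\}$ we therefore have

$$|\lambda U_f|\le1,\qquad\lambda\,\mathbb EU_f^2\le a\big(\|t_f\|_{\ell_2}^2+\|t_g\|_{\ell_2}^2\big).$$

Put $\gamma=(a+b)\|t_g\|_{\ell_2}^2+2bh^4$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ yields

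$$\mathbb Ee^{\lambda U_f}\le\exp\big(\lambda\,\mathbb EU_f+\lambda^2\,\mathbb EU_f^2\big)\le\exp\big(\lambda\gamma-\lambda a\|t_f\|_{\ell_2}^2\big).$$

By independence, the statistic

$$T(f):=a\|t_f\|_{\ell_2}^2+\frac1n\sum_{i=1}^nU_f(\mathbf x_i,y_i)=a\|t_f\|_{\ell_2}^2+a\|t_f\|_n^2+\hat R(g)-\hat R(f)$$

satisfies $\mathbb Ee^{n\lambda T(f)}\le e^{n\lambda\gamma}$.

Fix an $\eta$-net of $\mathcal F$ of size $\mathcal N=\mathcal N(\eta,\mathcal F)$, which we may assume finite. By Markov's inequality and a union bound, with probability at least $1-e^{-\delta}$ every $f$ in the net has $T(f)\le\gamma+(\log\mathcal N+\delta)/(n\lambda)$. The map $T$ is $(1+8aF)$-Lipschitz on $\mathcal F$ for $\|\cdot\|_\infty$, and $\hat R(\hat f_h)\le\hat R(g)$. On that event, therefore,

$$a\|\hat f_h-f_\tau^*\|_{\ell_2}^2+a\|\hat f_h-f_\tau^*\|_n^2\le T(\hat f_h)\le\gamma+(1+8aF)\eta+\frac{\log\mathcal N+\delta}{n\lambda}.$$

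Dividing by $a$ completes the proof. ∎
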